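# The Power and Limits of Block Norms in Structured Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector in the sum of a few out of $n$ given subspaces is usually decomposed by minimizing a sum of norms, one per subspace. The objective, the training data and the features all act by changing these norms. We determine how much this choice can matter. Suppose the subspaces have dimension at most $d$ and some norms recover every signal on $\beta n$ blocks. We prove that suitable Euclidean norms recover every signal on $c_d\beta^{L+1}n$ blocks, where $L=\lfloor\log_2(1+\sqrt d)\rfloor$. This exponent is optimal whenever $1+\sqrt d$ is not a power of two: plain $\ell_1$ minimization can then recover almost $n^{L/(L+1)}$ blocks while every Euclidean program recovers a bounded number. We also prove a sharp limit for incoherent subspaces that holds for all norms at once. It implies that on large random subspaces, no choice of norms or training data asymptotically improves on minimizing the sum of the Euclidean lengths of the components.

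## 1. Introduction

Many recognition tasks start from training data concentrated near low-dimensional subspaces, with one or several subspaces per class. Sparse representation-based classification (SRC) [20] labels a test example by expanding it in the training data and checking which classes are used. Elhamifar and Vidal [5] argued that the quantity to keep small is the number of subspaces, or blocks, in the expansion. For a dictionary $B=[B[1]\ \cdots\ B[n]]$ and a test example $y$, they proposed two families of convex programs,

$$P_{\ell_q/\ell_1}:\ \min\sum_i\|c[i]\|_q,\qquad P'_{\ell_q/\ell_1}:\ \min\sum_i\|B[i]c[i]\|_q,\qquad\text{s.t. } y=Bc. \tag{1}$$

SRC is the program $P_{\ell_1/\ell_1}$.

A user of (1) must choose a family, an exponent $q$, the training data and the features. The experiments in [5] show that these choices affect the outcome. The theory in [5, 6] gives a sufficient condition for each choice, but sufficient conditions cannot tell us which choice is stronger.

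**Challenges.** Two questions about the framework as a whole remain.

**C1–** With many training vectors, SRC can imitate any norm on each subspace. The programs with $q=2$ produce only Euclidean norms, for which one basis per subspace is enough. *On a given collection of subspaces, how much is lost by using $q=2$?*

**C2–** Generic $d$-dimensional subspaces of $\mathbb R^D$ have unique $k$-block representations once $D\ge 2kd$. Known guarantees for Euclidean programs on large random subspaces require $D\approx4kd(1-k/n)$. *Can unlimited training data, or norms tuned to the subspaces, close this gap?*

**Paper contributions.** We answer C1 by an exact power law. If the best norms recover a fraction $\beta$ of the blocks, then the best Euclidean norms recover a fraction of order at least $\beta^{L+1}$, with $L=\lfloor\log_2(1+\sqrt d)\rfloor$. No assumption on the position of the subspaces is needed. For $d\ge2$, we construct subspaces showing that the exponent is optimal, except at $d=9,49,225,\dots$, where we determine it to within one.

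We answer C2 in the negative. On every incoherent tight collection of subspaces, any sum of norms needs $D\ge(4-o(1))kd(1-k/n)$. Consequently $P'_{\ell_2/\ell_1}$ is asymptotically optimal on random subspaces, even against norms chosen after the subspaces are seen.

**Paper organization.** Section 2 reviews the recovery problem and earlier work. Section 3 puts the programs in a common form. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. Recovery via Structured Sparsity

An *arrangement* is a list of nonzero subspaces $S_1,\dots,S_n$ that span $\mathbb R^D$. The columns of $B[i]$ span $S_i$ and may be linearly dependent. Classification uses only the components $x_i=B[i]c[i]$. We therefore say that a program *recovers $k$ blocks* if, whenever $y=\sum_i x_i$ with $x_i\in S_i$ and at most $k$ nonzero terms, every minimizer has exactly these components.

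The subspace coherence $\mu_S$ is the largest inner product between unit vectors from two different subspaces. It is known [5, 6, 8] that

$$P'_{\ell_2/\ell_1}\text{ recovers $k$ blocks if }(2k-1)\mu_S<1. \tag{2}$$

Later work gives verifiable conditions for prescribed block norms [13] and guarantees for random supports [2]. For Gaussian dictionaries with long blocks, Stojnic [16], following [17], showed that $P_{\ell_2/\ell_1}$ succeeds above $D\approx4kd(1-k/n)$.

Known lower bounds for arbitrary dictionaries determine the order of $D$ for scalar blocks [15] and for Euclidean blocks [1]. Optimal regularizers have been studied under criteria that do not depend on the individual dictionary [18]. For scalar blocks, adapting the penalty to the dictionary can help greatly [4, 14]. To our knowledge, none of this work compares the best Euclidean norms with the best arbitrary norms on the same arrangement, or gives a sharp limit valid for all norms.

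## 3. Recovery via Arbitrary Block Norms

Given a norm $f_i$ on each $S_i$, consider

$$P_f:\quad\min\sum_i f_i(x_i)\quad\text{s.t.}\quad y=\sum_i x_i,\ \ x_i\in S_i. \tag{3}$$

**The first family.** The program $P_{\ell_q/\ell_1}$ is (3) with $f_i(x)=\min\{\|c\|_q:B[i]c=x\}$. For $q=2$ this norm is Euclidean, that is, induced by an inner product, however many columns $B[i]$ has. Every Euclidean norm arises from a basis of $S_i$. For $q=1$, every polyhedral norm arises from some $B[i]$.

**The second family.** After an invertible feature map $\Phi$, the program $P'_{\ell_q/\ell_1}$ is (3) with $f_i(x)=\|\Phi x\|_q$.

**The recovery condition.** Let

$$V=\Big\{v=(v_1,\dots,v_n):v_i\in S_i,\ \sum_i v_i=0\Big\},\qquad f(v_A)=\sum_{i\in A}f_i(v_i).$$

By the standard null space argument [6, 17], $P_f$ recovers $k$ blocks if and only if

$$f(v_A)<f(v_{A^c})\quad\text{for all }0\ne v\in V\text{ and }|A|\le k. \tag{4}$$

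Indeed, $v_A$ and $-v_{A^c}$ represent the same vector, which gives necessity, and the triangle inequality gives sufficiency. By compactness of the unit sphere of $V$, condition (4) survives small perturbations of the $f_i$.

The optimal value $F(y)$ of (3) is a norm on $\mathbb R^D$. Under (4),

$$F\Big(\sum_{i\in A}x_i\Big)=\sum_{i\in A}f_i(x_i)\quad\text{whenever }|A|\le k. \tag{5}$$

## 4. Theoretical Results

We measure each class of programs by its best member.

**Definition 1** *For an arrangement, let $k^*$ be the largest $k\le n$ such that some $P_f$ recovers $k$ blocks, and put $\beta=k^*/n$. Define $k_2$ likewise with Euclidean norms $f_i$, and $k_2'$ with norms $f_i(x)=\|\Phi x\|_2$ for a common invertible $\Phi$.*

Thus $k_2'\le k_2\le k^*$. These are the performances of $P'_{\ell_2/\ell_1}$ with the best features, of $P_{\ell_2/\ell_1}$ with the best training data, and of SRC with the best training data. Training vectors may have any lengths. If $V\ne0$, then (4) forces $\beta<1/2$.

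**Definition 2** *Let $\Pi_i$ be the orthogonal projector onto $S_i$, and let $\lambda$ be the smallest eigenvalue of $\sum_i\Pi_i$. The arrangement is* tight *if $\sum_i\Pi_i=\lambda I$.*

A tight arrangement of $d$-dimensional subspaces has $\lambda=nd/D$. The first two theorems answer C1.

**Theorem 1** *Let $L=\lfloor\log_2(1+\sqrt d)\rfloor$. Every arrangement of subspaces of dimension at most $d$ with $k^*\ge1$ satisfies*

$$k_2\ge\big\lfloor c_d\,\beta^{L+1}n\big\rfloor,\qquad k_2'\ge\big\lfloor e^{-C\log^2(2d/\beta)}\,n\big\rfloor, \tag{6}$$

*where $c_d>0$ depends only on $d$ and $C$ is absolute.*

**Theorem 2** *Let $L\ge1$ be an integer with $2^L-1<\sqrt d$, and let $\epsilon>0$. For every sufficiently large fixed integer $t$, there are arrangements of subspaces of dimension at most $d$, with $n$ arbitrarily large, such that*

$$\mu_S\le1/t,\qquad k_2\le2t,\qquad k^*\ge n^{L/(L+1)-\epsilon}.$$

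*The last bound is achieved by SRC with one basis per block.*

For bounded $d$, Theorem 1 shows that if any sum of norms recovers a constant fraction of the blocks, then so do both Euclidean program families. Theorem 2 shows that the first exponent in (6) cannot be lowered unless $1+\sqrt d$ is a power of two. In these examples, no training data or features take a Euclidean program beyond a constant multiple of the coherence bound (2).

**Table 1.** The worst-case cost of using $q=2$.

| Dimension $d$ | 2–8 | 10–48 | 50–224 |
|---|---|---|---|
| Optimal exponent of $\beta$ for $k_2$ | 2 | 3 | 4 |
| Optimal exponent of $n$ for $k^*$ when $k_2$ is bounded | 1/2 | 2/3 | 3/4 |

Theorem 2 also shows that a limit on Euclidean programs need not constrain other norms, even for incoherent subspaces. The answer to C2 therefore has to treat all norms directly.

**Theorem 3** *For every $\epsilon>0$ there is $\mu_0>0$, depending only on $\epsilon$, such that every arrangement with $\mu_S\le\mu_0$ satisfies*

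$$4\beta(1-\beta)\lambda\le1+\epsilon. \tag{7}$$

*In particular, if such an arrangement is tight and its subspaces have dimension $d$, then $(1+\epsilon)D\ge4k^*d\,(1-k^*/n)$.*

Since $k^*$ is invariant under invertible linear maps, the hypothesis may be checked after any such map.

**Corollary 1** *Let $S_1,\dots,S_n$ be independent uniformly random $d$-dimensional subspaces of $\mathbb R^D$, where $n,d\to\infty$ and $D/(nd)\to\alpha\in(0,1)$. Then, in probability,*

$$\frac{k^*}{n}\longrightarrow\frac{1-\sqrt{1-\alpha}}2,$$

*and $P'_{\ell_2/\ell_1}$ with $\Phi=I$ attains the same limit.*

## 5. Proofs

Throughout, $\|\cdot\|$ is the standard Euclidean norm or the associated operator norm. We use John's theorem [12]: every norm $f_i$ on a space of dimension at most $d$ admits a Euclidean norm $|\cdot|_i$ with

$$|x|_i\le f_i(x)\le\sqrt d\,|x|_i. \tag{8}$$

### 5.1. Passing to Euclidean Norms

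Condition (4) may hold with almost no margin, so we cannot simply substitute (8). We show that a margin appears when the sparsity is lowered and a few blocks are left unpenalized. Exceptional sets of unpenalized coordinates are also used in [4, 14], and an induction over scales of sparsity appears in [11].

**Lemma 1** *Suppose that $f$ satisfies (4) with $k=K\le n$, and that $\dim S_i\le d$. Let $\Gamma\ge1$, let $L$ be an integer with $2^{L+1}>1+\Gamma$, and put*

$$\xi=\frac12\Big(\frac1{1+\Gamma}-\frac1{2^{L+1}}\Big),\qquad R=\Big\lceil\frac{4Ldn}{K\xi^2}\Big\rceil,\qquad k=\Big\lfloor\frac K{2R^L}\Big\rfloor.$$

*There is a set $Z$ with $|Z|\le K/2$ such that (4) holds with this $k$ for all seminorms $g_i$ that satisfy $g_i=0$ for $i\in Z$ and $f_i/\Gamma\le g_i\le f_i$ for $i\notin Z$.*

*Proof.* Assume $k\ge1$ and put $s_a=kR^a$. Given $Z$, let $M(v,s)$ be the sum of the $s$ largest numbers $f_i(v_i)$ with $i\notin Z$. We seek $Z$ such that

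$$2M(v,s_a)\le M(v,s_{a+1})+\xi f(v_{Z^c})\quad\text{for all }v\in V,\ 0\le a<L. \tag{9}$$

Start with $Z=\emptyset$. While some pair $(v,a)$ violates (9), add to $Z$ the $s_a$ blocks that define $M(v,s_a)$. Halt also if some index $a$ has been used

$$m_a=\Big\lfloor \frac{K}{2Ls_a}\Big\rfloor\ge \frac{K}{4Ls_a}$$

times. In either case $|Z|\le K/2$.

We rule out the second way of halting. Write $m=m_a$ and $s=s_a$, and let $v^1,\dots,v^m$ be the vectors used with index $a$. Normalize $v^r$ to have total norm one on the blocks that were outside $Z$ when it was selected. Split these blocks into the $s$ largest, $A_r$, the next $(R-1)s$, $B_r$, and the rest, $C_r$. The violation of (9) and the ordering give

$$f(v^r_{A_r})>f(v^r_{B_r})+\xi,\qquad\sum_{j\in C_r}f_j(v_j^r)^2\le\frac1{Rs}.$$

Let $w=\sum_r\varepsilon_rv^r\in V$, with independent uniform signs. The $A_r$ are disjoint subsets of the final $Z$, so Jensen's inequality in each block gives

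$$\mathbb Ef(w_Z)\ge\sum_rf(v^r_{A_r}).$$

For every $r$, a block outside $Z$ lies in $B_r$ or $C_r$. The triangle inequality, (8) and Cauchy–Schwarz give

$$\mathbb Ef(w_{Z^c})\le\sum_rf(v^r_{B_r})+\sqrt d\sum_j\Big(\sum_{r:\,j\in C_r}f_j(v_j^r)^2\Big)^{1/2}\le\sum_rf(v^r_{B_r})+\sqrt{\frac{dnm}{Rs}}.$$

Since $f(w_Z)\le f(w_{Z^c})$, we obtain $msR\xi^2<dn$. This contradicts $ms\ge K/(4L)$ and the choice of $R$. Hence (9) holds.

Now let $0\ne v\in V$. By (4), we may normalize $f(v_{Z^c})=1$. Applying (4) to $Z$ together with the $s_L\le K/2$ largest remaining blocks gives $M(v,s_L)\le1/2$. Iterating (9),

$$M(v,k)\le2^{-L-1}+\xi<\frac1{1+\Gamma}.$$

For $|A|\le k$, it follows that $g(v_A)\le M(v,k)<(1-M(v,k))/\Gamma\le g(v_{A^c})$. ∎

*Proof of Theorem 1.* Take norms $f$ that recover $K=k^*$ blocks. Apply Lemma 1 with $\Gamma=\sqrt d$, and set $g_i=|\cdot|_i$ outside $Z$. On $Z$, replace zero by a small positive multiple of $|\cdot|_i$, which preserves (4). Since $R\le C_d/\beta$, this proves the first bound.

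For the second, apply Lemma 1 with $\Gamma=d\sqrt{2/\beta}$ and $L=\lceil\log_2(1+\Gamma)\rceil$. Then $\xi\ge1/(4+4\Gamma)$, so $2R^L/\beta\le e^{C\log^2(2d/\beta)}$.

Choose a uniformly random set $A\subseteq Z^c$ of size $\lceil K/2\rceil$. For each $i\in A$, choose uniformly one coordinate functional of a $|\cdot|_i$-orthonormal basis of $S_i$. By (8), its absolute value is at most $f_i$. By (5) and the Hahn–Banach theorem, there is a linear functional $u$ on $\mathbb R^D$ with $|u|\le F$ that extends the chosen functionals and vanishes on $S_i$ for $i\in Z$.

Put $Q(y)=(\mathbb E\,u(y)^2)^{1/2}$. Then $Q=0$ on $S_i$ for $i\in Z$. For $i\notin Z$ and $x\in S_i$,

$$f_i(x)^2\ge Q(x)^2\ge\frac\beta2\cdot\frac{|x|_i^2}d\ge\frac{f_i(x)^2}{\Gamma^2}.$$

So the restrictions of $Q$ satisfy (4) with the $k$ of Lemma 1. Choose $\Phi$ such that $\|\Phi y\|^2=Q(y)^2+\tau\|y\|^2$, with $\tau>0$ small. ∎

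### 5.2. Arrangements That Defeat Euclidean Norms

We prove Theorem 2 by constructing dependencies whose mass doubles from one scale to the next, the slowest growth that (9) allows. The verification of (4) develops the unique-neighbor arguments used for expanders in [3, 7].

Assume $\epsilon\le1$. Choose $\eta>0$ so that $\Lambda=(2^L-1)(1+2\eta)<\sqrt d$, and put

$$w_a=2^{a-1}(1+2\eta)\quad(1\le a\le L),\qquad\xi=\frac{\eta}{3(1+\Lambda)}.$$

Thus $\sum_aw_a=\Lambda$ and

$$w_a-(1+\eta+w_1+\dots+w_{a-1})=\eta. \tag{10}$$

Fix $t>16(L+3)/(\epsilon\xi)$. Let the integer $R$ tend to infinity, and put $p=\lceil R^{L+1+\epsilon}\rceil$. Implied constants may depend on everything except $R$.

**Construction.** Take $tp$ mutually orthogonal copies of $\mathbb R^d$, called *main blocks*, and split them into $p$ groups of $t$. Give each the $\ell_1$ norm. For each group, and each way of choosing one coordinate vector in each of its blocks, create a *relation* $r$. There are $d^tp$ relations.

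A relation is a list of *slots*, each a vector in a main block, arranged in levels:

- Level $0$ consists of the $t$ chosen coordinate vectors, each multiplied by $1/t$.
- Level $a$, for $1\le a\le L$, consists of $R^a$ slots $(w_a/R^a)x$. Each has $x$ uniform in $\{\pm1/d\}^d$ and lies in a uniformly random main block. All choices are independent.

We call the norm of a slot its *mass*. Level $0$ has total mass $1$, and level $a\ge1$ has total mass $w_a$.

Let $y_r$ be the sum of the slots of $r$. For each $r$, add a new orthogonal copy of $\mathbb R^t$, containing the unit vertices $\sigma_{r,0},\dots,\sigma_{r,t}$ of a regular simplex centered at the origin. The *auxiliary blocks* of $r$ are the lines spanned by

$$z_{r,j}=Y\sigma_{r,j}-\frac{y_r}{t+1},\qquad 0\le j\le t,$$

normed so that each $z_{r,j}$ has mass $\eta/(t+1)$.

Distinct simplex vertices have inner product $-1/t$, and the common term in the $z_{r,j}$ contributes a nonnegative amount. Hence $\mu_S\le1/t$ when $Y$ is large. The total number of blocks is $n=\Theta(p)$. The norms $f$ just described are those of SRC with one basis per block.

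The slots of $r$ and the vectors $z_{r,j}$ sum to zero, so they define an element $v^r\in V$. These elements span $V$. Indeed, in any dependency the coefficients of $z_{r,0},\dots,z_{r,t}$ must be equal, and the main blocks are independent.

**Every Euclidean choice fails.** Let $H$ have a row for each relation and a column for each pair $(j,x)$, where $j$ is a main block and $x\in\{\pm1/d\}^d$. Its entry is the total mass of the random slots of $r$ with block $j$ and direction $x$. Every entry of $\mathbb EH$ equals $\Lambda/(2^dtp)$.

The matrix Bernstein inequality [19] states that independent centered $n_1\times n_2$ matrices $X_i$ with $\|X_i\|\le b$ satisfy

$$\mathbb P\Big(\Big\|\sum_i X_i\Big\|\ge s\Big)\le(n_1+n_2)\exp\Big(-\frac{s^2}{2\sigma^2+2bs/3}\Big),$$

where $\sigma^2$ is the larger of $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$. For $H-\mathbb EH$, with one summand per random slot, both $b$ and $\sigma^2$ are $O(1/R)$. Therefore $\|H-\mathbb EH\|=o(1)$ with probability tending to one.

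On this event, suppose that Euclidean norms $g_j$ recover $2t+1$ blocks. For a main block, let $\gamma_j$ be the largest value of $g_j$ on a coordinate vector. For $x$ uniform in $\{\pm1/d\}^d$, the triangle inequality and the parallelogram law give

$$g_j(x)\le\gamma_j,\qquad\mathbb E_x\,g_j(x)\le\gamma_j/\sqrt d.$$

Let $\bar\gamma\in\mathbb R^p$ list the group averages of the $\gamma_j$, and let $G$ list all the values $g_j(x)$. Then $\|G\|\le2^{d/2}t\|\bar\gamma\|$, and every entry of $(\mathbb EH)G$ is at most $\Lambda\|\bar\gamma\|/\sqrt{dp}$.

In each group, select a relation $r$ whose coordinate vectors attain the $\gamma_j$. Apply (4) to $v^r$, with $A$ consisting of this group and the auxiliary blocks of $r$. By the triangle inequality, the group average of the $\gamma_j$ is at most $(HG)_r$. Taking Euclidean norms over the groups,

$$\|\bar\gamma\|\le\big(\Lambda/\sqrt d+o(1)\big)\|\bar\gamma\|,$$

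where the $o(1)$ does not depend on $g$. This is a contradiction, so $k_2\le2t$.

**A marking process.** Let $A$ be any set of at most $K=\lfloor\xi R^L/(2t)\rfloor$ blocks. Let $A'$ consist of the main blocks in $A$, together with all blocks of each group one of whose relations has an auxiliary block in $A$. Then $|A'|\le\xi R^L/2$.

Give each relation a *depth* $a(r)$, initially zero. The slots in levels $1,\dots,a(r)$ are *marked*. A slot is *covered* if its block lies in $A'$ or contains a different marked slot. Repeat the following step as long as possible.

> Find a relation $r$ and a level $a\ge a(r)$ in which more than a fraction $\xi$ of the slots are covered. Call this level a *trigger*, and set $a(r)=a+1$. If $a=0$, also raise to $1$ the depth of every other relation of depth $0$ in the same group.

Covered slots remain covered. No level is a trigger twice, and each group supplies at most one trigger of level $0$.

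We claim that, with probability tending to one, for every $A$ the triggers contain fewer than $R^L$ slots in total. In particular, level $L$ is never a trigger, and the process ends with all depths at most $L$.

Otherwise, stop at the first trigger that brings the total $T$ to at least $R^L$, before updating the depths. Then $T<2R^L$. The list of triggers determines the marked slots. A trigger with $s$ slots marks at most $2d^tRs$ slots, so $O(R^{L+1})$ slots are marked or belong to triggers.

Fix a possible list in advance. Expose the blocks of its slots in this order: triggers of level $0$, the other triggers, and the remaining marked slots. The slots of level $0$ lie in distinct, deterministic blocks. Call a later slot a *collision* if its block contains an earlier trigger slot.

Each slot has conditional probability at most $2R^L/(tp)$ of being a collision. The number of collisions is thus dominated by a binomial variable of mean $O(R^{L-\epsilon})$. It reaches $\xi R^L/4$ with probability at most

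$$\big(O(R^{-\epsilon})\big)^{\xi R^L/4}\le R^{-\epsilon\xi R^L/8}.$$

A list has at most $2R^L/t$ entries, each with fewer than $R^{L+3}$ possibilities. There are therefore at most $R^{2(L+3)R^L/t}$ lists. By the choice of $t$, with probability tending to one every list has fewer than $\xi R^L/4$ collisions.

On this event, fewer than $\xi R^L/2$ trigger slots share a block with another exposed slot, since their number is at most twice the number of collisions. The other covered trigger slots lie in distinct blocks of $A'$. Hence fewer than $\xi R^L$ trigger slots are covered. But by the definition of a trigger, more than $\xi T\ge\xi R^L$ are covered. This proves the claim.

**SRC succeeds.** At the end of the process, define the *witnesses* of $r$. If $a(r)\ge1$, they are the uncovered slots of level $a(r)$. If $a(r)=0$, they are the vectors $z_{r,j}$. In the latter case none of these lies in $A$, since otherwise all of level $0$ would be covered.

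The witnesses lie in distinct blocks, forming a set $U$ disjoint from $A$. Every other slot located in $A\cup U$ is covered. For $v=\sum_rc_rv^r$, the triangle inequality gives

$$f(v_U)-f(v_A)\ge\sum_r|c_r|\,\Delta_r,$$

where $\Delta_r$ is the mass of the witnesses of $r$ minus the mass of its other slots and auxiliary vectors in $A\cup U$.

If $a(r)=0$, then $\Delta_r\ge\eta-\xi(1+\Lambda)>0$. If $a(r)=a\ge1$, the witnesses have mass at least $w_a-\xi\Lambda$, and the covered slots of levels at least $a$ have mass at most $\xi\Lambda$. Subtracting also all lower levels and all auxiliary vectors, (10) gives $\Delta_r\ge\eta-2\xi\Lambda>0$.

Thus (4) holds with $k=K=\Omega(R^L)$. Since $n=O(R^{L+1+\epsilon})$, Theorem 2 follows. ∎

### 5.3. A Limit for All Norms

To prove Theorem 3, we compare each unknown norm only with itself. We select blocks at random and use vectors in $S_i$ that do not depend on whether $i$ is selected, as in the cavity method. Recovery then bounds a family of linear operators from below. The classical method of continuity [9] turns this into a contradiction.

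Suppose the theorem fails for some $\epsilon$. There is then a sequence of arrangements with $\mu=\mu_S\to0$ and $4\beta(1-\beta)\lambda>1+\epsilon$. We suppress the index of the sequence, and take all limits along it. Note that $\lambda>1+\epsilon$ and $\beta<1/2$. Also $k=k^*\to\infty$ by (2).

Take norms $f$ that recover $k$ blocks. Scale them so that $F(y)\le\|y\|$ for all $y$, with equality at a unit vector $u_0$. Put

$$b=\frac{1+\epsilon/2}{1+\epsilon}\,\beta,\qquad\text{so that}\qquad4b(1-b)\lambda\ge1+\epsilon/2. \tag{11}$$

**The operators.** Give the blocks independent labels $\omega_i\in\{+,-,0\}$ with probabilities $b/2$, $b/2$, $1-b$. Every function $u$ of the labels has an orthogonal Hoeffding decomposition $u=\sum_Ju_J$. Here $u_J$ depends only on the labels in $J$ and has mean zero in each of them. The *degree* of $u$ is the largest $|J|$ with $u_J\ne0$.

Let $\mathcal U$ be the vector space of sequences of $\mathbb R^D$-valued functions $u$ for which the degree and $\mathbb E\|u\|^2$ are bounded along the sequence. Let $\mathcal H$ be the space of sequences of tuples $h=(h_1,\dots,h_n)$ of bounded degree such that:

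- $h_i$ takes values in $S_i$ and does not depend on $\omega_i$;
- $b\sum_i\mathbb E\|h_i\|^2$ and $\mathbb E\|b\sum_ih_i\|^2$ are bounded.

Equip these spaces with the seminorms

$$[u]=\limsup\mathbb EF(u),\qquad[h]=\limsup\,b\sum_i\mathbb Ef_i(h_i).$$

Step 1 will show that $[h]$ is finite. For $-1\le s\le1$ and $0\le t<1$, define

$$T_{s,t}h=\sum_i\theta(\omega_i)h_i,\qquad\theta(+)=1,\quad\theta(-)=s,\quad\theta(0)=\frac{tb}{1-b}.$$

The mean $\bar\theta$ satisfies $|\bar\theta|\le2b$, and $\mathbb E\theta^2\le b/(1-b)$.

For $|J|\le m+1$ and $x_j\in S_j$, the definition of $\mu$ gives

$$\Big\|\sum_{j\in J}x_j\Big\|^2\le(1+m\mu)\sum_{j\in J}\|x_j\|^2,\qquad\text{equivalently}\qquad\Big\|\sum_{j\in J}\Pi_j\Big\|\le1+m\mu. \tag{12}$$

Suppose $h$ has degree at most $m$. The $J$-component of $\sum_i(\theta(\omega_i)-\bar\theta)h_i$ is $\sum_{i\in J}(\theta(\omega_i)-\bar\theta)(h_i)_{J\setminus i}$. Applying (12) to each component,

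$$\mathbb E\Big\|T_{s,t}h-\bar\theta\sum_ih_i\Big\|^2\le(1+m\mu)\operatorname{Var}(\theta)\sum_i\mathbb E\|h_i\|^2. \tag{13}$$

In particular, $T_{s,t}$ maps $\mathcal H$ into $\mathcal U$. The triangle inequality and the independence of $h_i$ from $\omega_i$ give

$$[T_{s,t}h-T_{s',t'}h]\le\big(|s-s'|+|t-t'|\big)[h]. \tag{14}$$

**Step 1: recovery gives a lower bound.** We show that

$$[T_{s,t}h]\ge\Big(\frac{1+|s|}2-t\Big)[h]. \tag{15}$$

Let $A=\{i:\omega_i\ne0\}$. For a set $J$ of at most $k$ blocks, (5) with random signs gives

$$\sum_{i\in J}f_i(h_i)=\mathbb E_\varepsilon F\Big(\sum_{i\in J}\varepsilon_ih_i\Big)\le\Big(\sum_{i\in J}\|h_i\|^2\Big)^{1/2}.$$

Splitting $A$ into such sets, we obtain

$$\sum_{i\in A}f_i(h_i)\le\lceil|A|/k\rceil^{1/2}\Big(\sum_{i\in A}\|h_i\|^2\Big)^{1/2}.$$

The last sum has expectation $b\sum_i\mathbb E\|h_i\|^2$, which is bounded. Since $\mathbb E|A|\le k$, Cauchy–Schwarz shows that $[h]<\infty$.

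Moreover, $nb/k$ is a constant less than one, so

$$\mathbb E\big(\lceil|A|/k\rceil\,\mathbf 1_{|A|>k}\big)\le2\,\mathbb P\big(\operatorname{Bin}(n-1,b)\ge k\big)\to0.$$

By Cauchy–Schwarz again, $W=\mathbf 1_{|A|>k}\sum_{i\in A}f_i(h_i)$ satisfies $\mathbb EW\to0$. From (5) and the triangle inequality,

$$F(T_{s,t}h)\ge\sum_{i\in A}|\theta(\omega_i)|f_i(h_i)-\sum_{i\notin A}|\theta(\omega_i)|f_i(h_i)-W.$$

Taking expectations and using the independence of $h_i$ from $\omega_i$ proves (15).

**Step 2: one operator has dense range.** Take $s=1$, and fix $t=t_0<1$ such that

$$\kappa=\frac4{(1+t_0)^2(1+\epsilon/2)}<1.$$

Then $\bar\theta=(1+t_0)b$, and (11) gives

$$\frac{\operatorname{Var}(\theta)}{\bar\theta^2}\le\frac1{(1+t_0)^2b(1-b)}-1\le\kappa\lambda-1\le\kappa(\lambda-1). \tag{16}$$

Let $u\in\mathcal U$ have degree at most $m$. For $|J|\le m$, (12) gives

$$M_J=\sum_{j\notin J}\Pi_j\succeq(\lambda-1-m\mu)I.$$

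Set $h=0$ in the finitely many terms of the sequence with $m\mu\ge\epsilon/2$. In the others, put

$$h_j=\frac1{\bar\theta}\sum_{J\not\ni j,\ |J|\le m}\Pi_jM_J^{-1}u_J.$$

This does not depend on $\omega_j$. By orthogonality of the components,

$$\bar\theta\sum_jh_j=u,\qquad\sum_j\mathbb E\|h_j\|^2=\frac1{\bar\theta^2}\sum_{|J|\le m}\mathbb E\,u_J^\top M_J^{-1}u_J\le\frac{\mathbb E\|u\|^2}{\bar\theta^2(\lambda-1-m\mu)}.$$

Since $b\lambda\ge1/4$ and $\lambda>1+\epsilon$, we have $h\in\mathcal H$. By (13) and (16),

$$\limsup\mathbb E\|u-T_{1,t_0}h\|^2\le\kappa\limsup\mathbb E\|u\|^2.$$

The residual belongs to $\mathcal U$, so we can repeat this any fixed number of times. Because $F\le\|\cdot\|$, the range of $T_{1,t_0}$ is dense in $\mathcal U$.

**Step 3: continuity.** Move $(s,t)$ along straight segments from $(1,t_0)$ to $(1,0)$ and then to $(-1,0)$. By (15), every operator on this path satisfies $[Th]\ge c[h]$ with $c=\min(1/2,1-t_0)$.

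Suppose such a $T$ has dense range, and $[T'h-Th]\le(c/2)[h]$ for all $h$. Given $u$ with $[u]>0$, choose $h$ with $[u-Th]\le[u]/8$. Then $c[h]\le9[u]/8$, so $[u-T'h]\le11[u]/16$. Iteration shows that $T'$ has dense range.

By (14), finitely many such steps cover the path. Hence $T_{-1,0}$ has dense range. But $\mathbb E\,T_{-1,0}h=0$ for every $h$, so Jensen's inequality gives

$$\mathbb EF(u_0-T_{-1,0}h)\ge F(u_0)=1.$$

This contradiction proves Theorem 3. ∎

### 5.4. Random Subspaces

To prove Corollary 1, realize $S_i$ as the span of $B[i]$, where $B\in\mathbb R^{D\times nd}$ has independent $N(0,1/D)$ entries. The statements below hold with probability tending to one.

**Upper bound.** Apply the map $\Phi=(BB^\top)^{-1/2}$. The Gram matrix $G$ of $\Phi B$ is a uniformly random projector of rank $D$. For a fixed unit vector $c$, concentration on the sphere bounds the probability of $|c^\top Gc-D/(nd)|>\delta$ by $2e^{-c_0\delta^2nd}$, with $c_0>0$ absolute.

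Use a $1/4$-net of size at most $9^{2d}$ for each pair of blocks. A union bound shows that all principal two-block submatrices of $G$ are uniformly within $o(1)$ of $\alpha I$. Thus the transformed arrangement has $\mu_S=o(1)$, and its projectors satisfy

$$I=\sum_i\Phi B[i]B[i]^\top\Phi^\top\preceq(\alpha+o(1))\sum_i\Pi_i.$$

Theorem 3 gives $4\beta(1-\beta)\le\alpha+o(1)$. Since $D<nd$, we also have $\beta<1/2$, and the upper bound follows.

**Lower bound.** This direction is essentially known [16], and we include the short argument for $P'_{\ell_2/\ell_1}$. Gordon's theorem [10] implies the following. If a closed set $\Omega$ of unit vectors satisfies $\mathbb E\sup_{c\in\Omega}g^\top c\le(1-\delta)\sqrt D$, for standard Gaussian $g$ and fixed $\delta>0$, then $\ker B$ misses $\Omega$ with probability tending to one.

Fix $0<b<1/2$ with $4b(1-b)<\alpha$, fix $\rho<1$ close to one, and let $k=\lfloor bn\rfloor$. The singular values of all the $B[i]$ are uniformly $1+o(1)$. So if (4) fails, $\ker B$ meets the set $\Omega$ of unit vectors whose block lengths $a_i=\|c[i]\|$ satisfy $\sum_Aa_i\ge\rho\sum_{A^c}a_i$ for some $|A|=k$. On $\Omega$, with $s=1-2b$,

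$$\sum_ia_i\le(1+s)\sum_Aa_i+(1-s\rho)\sum_{A^c}a_i\le\sqrt{k(1+s)^2+(n-k)(1-s\rho)^2}.$$

At $\rho=1$, the quantity under the root is $(4b(1-b)+o(1))n$. Also $\mathbb E(\|g[i]\|-\sqrt d)^2\le2$. Therefore, for $\rho$ close enough to one and some $\delta>0$,

$$\mathbb E\sup_{c\in\Omega}g^\top c\le\sqrt d\,\sup_\Omega\sum_ia_i+\sqrt{2n}\le(1-\delta)\sqrt D.$$

Hence $P'_{\ell_2/\ell_1}$ recovers $k$ blocks. ∎

## 6. Conclusions

We compared the programs of structured sparse representation through the norms they place on the subspaces. On a worst-case arrangement, restricting to Euclidean norms raises the recoverable fraction of blocks to a power of about $\frac12\log_2d$, and we found this power exactly outside a sparse set of dimensions. On incoherent arrangements, all norms obey a common limit, which $P'_{\ell_2/\ell_1}$ attains on large random subspaces.

The results concern exact recovery of all block-sparse signals. Theorem 1 proves that suitable training data and features exist, but gives no efficient way to find them. We leave open the exponent at $d=9,49,225,\dots$, the optimal bound for $k_2'$, and whether the bound for tight arrangements in Theorem 3 holds for all norms and large $k^*$ without incoherence.
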